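# Non-Crossing Cross Validation of Quantile Regression with a Guarantee at Every Quantile

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile regression models that are cross validated separately at each quantile may cross. Sorting them improves the loss summed over quantiles, but can damage a particular quantile. We show how to use $N$ i.i.d. validation observations to restore the order with a guarantee at all quantiles simultaneously. For $m$ given models whose crossings have bounded depth, an average of weighted isotonic regressions raises the risk at no level by more than $O(\log m/N)$, with high probability. The constant depends only on the depth and the levels, and the distribution is arbitrary. For responses and models in $[0,1]$ we find two minimax rates up to absolute constants. The first is the cost of uncrossing $m$ equally spaced quantiles, for all $m$ and $N$. The second is the cost of competing with the best of $M$ candidates at every $\tau\in(0,1)$ without crossing. It is $\min\{1,\sqrt{\log M/N}\}$, the same as for the median alone. Finally, for kernel quantile regression with a bounded kernel, bounded responses and a lower limit on the regularization parameter, we construct non-crossing curves that satisfy an oracle inequality at every quantile.

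## 1. Introduction

Quantile regression describes the distribution of a response $Y$ given a predictor $X$ one quantile at a time (Koenker, 2005). A model $f$ for the quantile $\tau\in(0,1)$ is judged by its risk
$$R_\tau(f)=\mathbb E\,L_\tau(Y-f(X)),\qquad L_\tau(y-a)=\tau(y-a)+(a-y)_+ .$$
Given $n$ training observations and a kernel $K$, kernel quantile regression (KQR) fits $\hat f(\tau,\lambda)=b+h$ by solving
$$\min_{b\in\mathbb R,\ h\in\mathcal H_K}\ \sum_{i=1}^n L_\tau\big(y_i-b-h(x_i)\big)+\frac\lambda2\|h\|_{\mathcal H_K}^2 .\tag{1}$$

Rosset (2009) stressed that each quantile is a prediction problem of its own and needs its own $\lambda$. He showed how to solve the resulting bi-level problem, in which $\lambda$ minimizes the loss on a validation sample, for all $\tau$ at once. The selected curves are meant to estimate a conditional distribution, but they can do so only if they do not cross. His Proposition 7 shows that where two curves cross, one of them can be replaced by the other without loss. Which one depends on the unknown distribution, and he left the resolution of crossings as an open problem.

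The usual remedies do not protect each quantile separately. Constrained fitting minimizes a loss summed over the levels (Takeuchi et al., 2006; Bondell et al., 2010). Sorting reduces the estimation error integrated over the levels (Chernozhukov et al., 2010) and the summed quantile loss (Fakoor et al., 2023). Submodular penalties prevent crossing when all levels share one tuning parameter (Ghoshal and Chatterjee, 2026).

In fact, no repair that ignores the responses can protect every level. Take $\tau_1<\tau_2$ with predictions $f_1=1$ and $f_2=0$, and replace these by $g_1\le g_2$ in $[0,1]$. If $Y\equiv1$, the first level loses $\tau_1(1-g_1)$. If $Y\equiv0$, the second loses $(1-\tau_2)g_2$. One of these is at least $\min(\tau_1,1-\tau_2)/2$. A user who needs only that quantile is not compensated by a gain at another.

Our goal is to determine what non-crossing costs at the worst quantile when $N$ validation observations are available. We call $R_\tau(g)-R_\tau(f)$ the *regret* of $g$ against $f$ at level $\tau$. We obtain three answers.

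1. Suppose $m$ given models cross by at most $D$. They can be uncrossed so that, with high probability, the regret at each level $\tau$ is of order at most $D\,\tau(1-\tau)\log m/(\Delta N)$. Here $\Delta$ is the distance from $\tau$ to the nearest other level or endpoint. The distribution is arbitrary (Theorem 3).

2. For bounded kernels and responses, and $\lambda$ bounded below, one non-crossing family competes at every $\tau$ with the best KQR fit for that $\tau$. It attains a fast rate at each level where the usual variance condition holds, without knowing which levels these are (Theorem 4 and Corollary 5).

3. For responses and models in $[0,1]$, selecting among $M$ candidates at all quantiles without crossing has the same minimax order as selecting at the median alone (Theorem 6). We also find the minimax order of uncrossing $m$ equally spaced levels, including its logarithmic factors. It changes form at $m=\sqrt N$ (Theorem 7).

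Our methods build on sequential prediction. Controlling several regrets through an adaptively weighted sum goes back to Blackwell (1956). General forms of this principle (Lee et al., 2022) give bounds of order $\sqrt{\log J/N}$ for $J$ objectives. Chernov and Vovk (2009) obtained bounded cumulative regret against experts who each have their own loss, but they require mixable losses, which quantile losses are not.

The closest work concerns omniprediction (Gopalan et al., 2022) for binary responses. Okoroafor et al. (2025) and Gibbs and Tibshirani (2025) compete under all bounded proper losses at once, at rate $N^{-1/2}$ up to logarithmic factors. The latter do so by combining classifiers fitted for a grid of costs, which is the binary analogue of our problem. For real responses, Berrisch and Ziel (2023) aggregate forecasts separately at each quantile. Ding et al. (2025) produce ordered, calibrated quantiles with a regret bound for the aggregated loss. What we add is a $1/N$ rate at each level without any curvature assumption, a level-by-level oracle inequality, and matching upper and lower bounds.

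Section 2 proves the inequality behind our algorithm, and Section 3 gives the algorithm. Section 4 applies it to the bi-level problem. Section 5 establishes the minimax rates, and Section 6 gives two extensions.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. All functions are measurable. Unless stated otherwise, the validation pairs $(\tilde x_t,\tilde y_t)$, $t=1,\dots,N$, are i.i.d. copies of $(X,Y)$, independent of the models being compared. We write $\mathbb E_{t-1}$ for expectation given everything that precedes observation $t$.

## 2. Weighted Isotonic Regression and the Quantile Loss

Fix levels $0=\tau_0<\tau_1<\dots<\tau_m<\tau_{m+1}=1$, and let
$$\Delta_k=\min(\tau_k-\tau_{k-1},\ \tau_{k+1}-\tau_k),\qquad k=1,\dots,m.$$
Replacing a prediction $f_k$ by $g_k=f_k+d_k$ changes the loss by
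$$r_k=L_{\tau_k}(y-g_k)-L_{\tau_k}(y-f_k)=d_k(\beta_k-\tau_k),\qquad 0\le\beta_k\le1,\tag{2}$$
where $\beta_k$ is a difference quotient of $a\mapsto(a-y)_+$. We interpret the regret as $\mathbb E\,r_k$. It is therefore defined whenever $d_k$ is bounded, even if $Y$ has no mean.

Given $f\in\mathbb R^m$ and positive weights $w_k^+,w_k^-$, consider the isotonic regression
$$\min_{g_1\le\dots\le g_m}\ \sum_{k=1}^m \Big[w_k^+(g_k-f_k)_+^2+w_k^-(f_k-g_k)_+^2\Big].\tag{3}$$
Its solution is unique and can be computed by pooling adjacent violators (Best et al., 2000). The next lemma shows that for any weights and any response, it reduces the weighted quantile loss by an amount proportional to the distance moved.

**Lemma 1** *Let $g$ solve (3) and let $d=g-f$. Put $w_k=w_k^+$ if $d_k>0$, and $w_k=w_k^-$ otherwise. Then*
$$\min_{l\ge k}f_l\ \le\ g_k\ \le\ \max_{l\le k}f_l\qquad\text{for all }k,\tag{4}$$
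*and for every $y\in\mathbb R$,*
$$\sum_{k=1}^m w_k\Big(r_k+\frac{\Delta_k}{2}|d_k|\Big)\le0 .\tag{5}$$

**Proof** The objective is differentiable, with partial derivatives $2w_kd_k$ at $g$. Let $S_j=\sum_{k>j}w_kd_k$, so that $S_m=0$. Raising all coordinates after $j$ by the same amount is feasible, so $S_j\ge0$. Lowering them slightly is also feasible if $j=0$ or $g_j<g_{j+1}$, and then $S_j=0$. Hence on each maximal block where $g$ is constant, its value is the $w$-weighted mean of $f$.

Let $k$ belong to such a block $\{p,\dots,q\}$. Then
$$\sum_{l=k}^q w_ld_l=S_{k-1}\ge0,\qquad \sum_{l=p}^k w_ld_l=-S_k\le0 .$$
So some $l\ge k$ has $f_l\le g_k$, and some $l\le k$ has $f_l\ge g_k$. This is (4).

Jensen's inequality on each block gives $\sum_kw_k[(g_k-y)_+-(f_k-y)_+]\le0$. Therefore $\sum_kw_kr_k\le-\sum_k\tau_kw_kd_k$. Since $w_kd_k=S_{k-1}-S_k$, summation by parts yields
$$\sum_k\tau_kw_kd_k=\sum_{j=1}^{m-1}(\tau_{j+1}-\tau_j)S_j\ \ge\ \frac12\sum_k\Delta_k(S_{k-1}+S_k)\ \ge\ \frac12\sum_k\Delta_kw_k|d_k| .$$
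This proves (5). ∎

By (4), a prediction that takes part in no crossing is left unchanged. It remains to choose weights under which every level shares in the gain (5).

## 3. The Repair Algorithm

We keep an account for each regret that we want to control. The account grows when its regret grows, which makes the corresponding prediction more expensive to move. We use the multiplicative update of Cesa-Bianchi et al. (2007), with separate rates as in Gaillard et al. (2014). Wintenberger (2017) makes a similar passage from second-order regret bounds to risk bounds.

**Lemma 2** *For $i=1,\dots,J$, let $u_{t,i}(x,y)\in[-\frac12,\frac12]$ be a function determined by the first $t-1$ observations. Put $W_{0,i}=1$ and $W_{t,i}=W_{t-1,i}\big(1+u_{t,i}(\tilde x_t,\tilde y_t)\big)$. Suppose that*
$$\sum_iW_{t-1,i}\,u_{t,i}(x,y)\le0\qquad\text{for all }t,x,y.\tag{6}$$
*Below, $u_{t,i}$ is evaluated at $(\tilde x_t,\tilde y_t)$.*

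*(a) For every sequence of observations and every $i$, we have $\sum_{t\le N}(u_{t,i}-2u_{t,i}^2)\le\log J$.*

*(b) For i.i.d. observations and $\delta\in(0,1)$, with probability at least $1-\delta$ every $i$ satisfies $\sum_{t\le N}\mathbb E_{t-1}(u_{t,i}-2u_{t,i}^2)\le\log(J^2/\delta)$.*

**Proof** By (6), the sum of the accounts never increases, so $W_{N,i}\le J$. Part (a) follows from $\log(1+u)\ge u-2u^2$ for $|u|\le\frac12$.

In the same range $(1+u)^{-1}\le1-(u-2u^2)$. Hence
$$W_{t,i}^{-1}\exp\Big(\sum_{t'\le t}\mathbb E_{t'-1}(u_{t',i}-2u_{t',i}^2)\Big)$$
is a nonnegative supermartingale starting at 1. By Markov's inequality and a union bound, with probability at least $1-\delta$ its final value is at most $J/\delta$ for all $i$. Combining this with $W_{N,i}\le J$ proves (b). ∎

Now let $f_1,\dots,f_m$ be arbitrary models for the levels $\tau_1,\dots,\tau_m$. Let $D>0$ bound their *crossing depth*, meaning that $f_k(x)-f_l(x)\le D$ for all $x$ and all $k<l$.

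> **Algorithm 1: Repair of crossing quantile models**
>
> **Input:** The models $f_k$, the bound $D$ and the validation sample.
>
> Set $v_k=\tau_k(1-\tau_k)$, $\eta_k=\Delta_k/(32v_k)$ and $W_k^+=W_k^-=1$.
>
> **For** $t=1,\dots,N$:
>
> 1. Define $g^t(x)$ as the solution of (3) for the vector $f(x)$, with the current weights $w_k^\pm=\eta_kW_k^\pm$.
> 2. Compute $d_k=g_k^t(\tilde x_t)-f_k(\tilde x_t)$ and the loss changes $r_k$ for the response $\tilde y_t$.
> 3. For each $k$ with $d_k\ne0$, multiply $W_k^{\operatorname{sign}d_k}$ by $1+\frac{\eta_k}{D}\big(r_k+\frac{\Delta_k}2|d_k|\big)$.
>
> **Output:** $\bar g=\frac1N\sum_tg^t$.

Fitting the repair requires $N$ isotonic regressions of length $m$, and so does evaluating it at a new point.

**Theorem 3** *Suppose the crossing depth is at most $D$. Then each $g^t$, and also $\bar g$, is non-crossing and satisfies (4) at every $x$. Moreover:*

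*(a) For every sequence of observations, every $N$ and every $k$,*
$$\sum_{t=1}^N\Big[L_{\tau_k}\big(\tilde y_t-g_k^t(\tilde x_t)\big)-L_{\tau_k}\big(\tilde y_t-f_k(\tilde x_t)\big)\Big]\le\frac{86\,D\,v_k}{\Delta_k}\log(2m).$$

*(b) For i.i.d. observations from any distribution, with probability at least $1-\delta$, simultaneously for all $k$,*
$$R_{\tau_k}(\bar g_k)-R_{\tau_k}(f_k)\ \le\ -\frac{\Delta_k}{4}\,\mathbb E_X|\bar g_k(X)-f_k(X)|+\frac{86\,D\,v_k}{\Delta_k}\cdot\frac{\log(4m^2/\delta)}{N}.$$

**Proof** The order and the bounds (4) hold for each $g^t$ and are preserved by averaging. Dividing all responses and predictions by $D$, we may assume $D=1$. Then $|d_k|\le1$ by (4).

There are $J=2m$ accounts, indexed by $k$ and a sign $\sigma$, with
$$u_{t,(k,\sigma)}=\eta_k\,\mathbf 1\{\sigma d_k>0\}\Big(r_k+\frac{\Delta_k}2|d_k|\Big).$$
Since $\Delta_k\le\min(\tau_k,1-\tau_k)\le2v_k$, we have $\eta_k\le1/16$ and $\Delta_k^2\le v_k$. In particular $|u|\le\frac12$. Condition (6) is exactly (5), so Lemma 2 applies.

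Fix $(k,\sigma)$, drop the subscripts, and suppose $\sigma d>0$. From $\beta^2\le\beta$ we get $(\beta-\tau)^2\le(1-2\tau)(\beta-\tau)+v$. By (2),
$$r^2\le|d|(\beta-\tau)^2\le\sigma(1-2\tau)\,r+v|d| .$$
Consequently,
$$2u^2\le4\eta^2\Big(r^2+\frac{\Delta^2d^2}4\Big)\le4\eta^2\sigma(1-2\tau)\,r+5\eta^2v|d| .$$
The number $\gamma=1-4\eta\sigma(1-2\tau)$ depends only on the account and lies in $[\frac34,\frac54]$. As $5\eta v=5\Delta/32$, we obtain
$$u-2u^2\ \ge\ \eta\Big(\gamma r+\frac{11}{32}\Delta|d|\Big)\ \ge\ \eta\gamma\Big(r+\frac\Delta4|d|\Big).$$
When $\sigma d\le0$ we have $u=0$.

Apply Lemma 2 to the account $(k,\sigma)$, divide by $\eta\gamma$, and add the results for the two signs. Since $8/(3\eta)\le86v/\Delta$, this gives
$$\sum_t\Big(r+\frac\Delta4|d|\Big)\le\frac{86v}{\Delta}\log(2m),\qquad \sum_t\mathbb E_{t-1}\Big(r+\frac\Delta4|d|\Big)\le\frac{86v}\Delta\log\frac{4m^2}{\delta}.$$
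The first inequality always holds and proves (a). The second holds for all $k$ with probability at least $1-\delta$. The expression $r+\Delta|d|/4$ is convex in the new prediction, so Jensen's inequality gives (b). ∎

The bound in (a) does not grow with $N$. Part (b) extends Rosset's observation from one of two levels to all levels. Every level that the repair moves by more than $O(1/N)$ on average is strictly improved, and the others lose at most $O(1/N)$.

## 4. The Bi-level Problem without Crossings

We now use one validation sample both to select models and to order them, for the whole range $0<\tau<1$. From here on $Y\in[0,1]$.

Let $q_\tau$ be a conditional $\tau$-quantile function, and write $\mathcal E_\tau(f)=R_\tau(f)-R_\tau(q_\tau)$. We say that level $\tau$ satisfies the *variance condition* with $V>0$ and $\alpha\in(0,1]$ if every $f$ with values in $[0,1]$ obeys
$$\mathbb E\big[L_\tau(Y-f(X))-L_\tau(Y-q_\tau(X))\big]^2\le V\,\mathcal E_\tau(f)^\alpha .\tag{7}$$
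This is the standard condition for fast rates at a single quantile (Steinwart and Christmann, 2011). For example, it holds with $\alpha=1$ if the conditional densities are uniformly bounded below on $[0,1]$.

**Theorem 4** *Let $Y\in[0,1]$ and $N\ge2$, and let $\mathcal F$ be a set of $M$ models with values in $[0,1]$. From the validation sample one can construct models $g_\tau$, $0<\tau<1$, with $g_\tau(x)$ nondecreasing in $\tau$ for every $x$, that have the following property. Put $\ell=\log(MN/\delta)/N$. With probability at least $1-\delta$:*

*(a) Every $\tau$ satisfies $R_\tau(g_\tau)\le\min_{f\in\mathcal F}R_\tau(f)+C\sqrt\ell$.*

*(b) For every $\tau$, every $(V,\alpha)$ for which (7) holds at that $\tau$, and every $\epsilon\in(0,1]$,*
$$\mathcal E_\tau(g_\tau)\le(1+\epsilon)\min_{f\in\mathcal F}\mathcal E_\tau(f)+\frac C\epsilon(V\ell)^{1/(2-\alpha)}+C\ell .$$

*The construction does not use $V$, $\alpha$, $\epsilon$ or $\delta$.*

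**Proof** Use the levels $\tau_k=k/(N+1)$, $k=1,\dots,N$. Open an account for each triple $(k,f,\eta)$ with $f\in\mathcal F$ and $\eta\in\{2^{-1},\dots,2^{-\lceil\log_2N\rceil}\}$. There are $J\le MN^2$ accounts. In round $t$, let
$$w_k=\sum_{f,\eta}\eta\,W_{t-1,(k,f,\eta)},\qquad \bar f_k=\frac1{w_k}\sum_{f,\eta}\eta\,W_{t-1,(k,f,\eta)}\,f .$$
Let $g^t(x)$ solve (3) for the vector $\bar f(x)$, with $w_k^\pm=w_k$. Its values lie in $[0,1]$ by (4). Update the accounts with
$$u_{t,(k,f,\eta)}(x,y)=\eta\big[L_{\tau_k}(y-g_k^t(x))-L_{\tau_k}(y-f(x))\big]\in[-\tfrac12,\tfrac12].$$
By convexity of the loss, the sum in (6) is at most
$$\sum_kw_k\big[L_{\tau_k}(y-g_k^t(x))-L_{\tau_k}(y-\bar f_k(x))\big],$$
which is nonpositive by Lemma 1. We work on the event of Lemma 2(b), noting that $\log(J^2/\delta)\le4N\ell$.

For a given $\tau$, let $\tau_k$ be the nearest level, with ties broken downward. Set $g_\tau=\frac1N\sum_tg_k^t$. This family is non-crossing. Fix $f\in\mathcal F$ and define
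$$\bar{\mathcal E}=\frac1N\sum_t\mathcal E_\tau(g_k^t),\qquad \bar v=\frac1N\sum_t\mathbb E_{t-1}\big[L_\tau(\tilde y_t-g_k^t(\tilde x_t))-L_\tau(\tilde y_t-f(\tilde x_t))\big]^2 .$$
Then $\mathcal E_\tau(g_\tau)\le\bar{\mathcal E}$ and $\bar v\le1$. By (2), replacing $\tau_k$ by $\tau$ changes a loss difference by at most $1/N$, and its square by at most $2/N$. So for every available $\eta$,
$$\bar{\mathcal E}-\mathcal E_\tau(f)\le2\eta\bar v+\frac{4\ell}\eta+\frac3N .$$
Some available $\eta$ is within a factor two of $\min\{\frac12,\sqrt{\ell/\bar v}\}$, because this number is at least $1/N$. Hence
$$\bar{\mathcal E}-\mathcal E_\tau(f)\le C\big(\sqrt{\bar v\ell}+\ell\big).\tag{8}$$
This proves (a), which is trivial when $\ell>1$.

For (b) we may assume $\bar{\mathcal E}\ge\mathcal E_\tau(f)$. Condition (7) and concavity give
$$\bar v\le2V\big(\bar{\mathcal E}^\alpha+\mathcal E_\tau(f)^\alpha\big)\le4V\bar{\mathcal E}^\alpha .$$
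By Young's inequality, the square root term in (8) is then at most $\frac\epsilon2\bar{\mathcal E}+\frac C\epsilon(V\ell)^{1/(2-\alpha)}$. Rearranging and using $(1-\epsilon/2)^{-1}\le1+\epsilon$ completes the proof. ∎

**Corollary 5** *Suppose $K(x,x)\le1$, all responses lie in $[0,1]$, $N\ge2$ and $0<\lambda_0\le1$. Then Theorem 4 holds with*
$$\ell=\frac1N\log\frac{nN}{\lambda_0\delta},$$
*and with the minimum over $\mathcal F$ replaced by the infimum over all solutions $\hat f(\tau',\lambda)$ of (1), for $0<\tau'<1$ and $\lambda\ge\lambda_0$, clipped to $[0,1]$.*

**Proof** Condition on the training sample. Comparing a solution of (1) with the zero function gives $\|h\|^2\le2n/\lambda\le H^2$, where $H^2=2n/\lambda_0$. Also $\|h\|_\infty\le\|h\|$. The intercept is a sample quantile of the numbers $y_i-h(x_i)$, so $|b|\le1+H$. All residuals are therefore at most $2+2H$ in absolute value.

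The objective at any $(b',h')$ exceeds its minimum by at least $\frac\lambda2\|h'-h\|^2$. Let $(b',h')$ be a solution for $(\tau',\lambda')$, and add the corresponding inequality with the two roles exchanged. This gives
$$\lambda_0\|h-h'\|^2\le4n(1+H)|\tau-\tau'|+\tfrac12H^2|\lambda-\lambda'| .$$
For $\lambda\ge8nN^2$ we have $\|h\|\le1/(2N)$.

It follows that there is a grid of at most $(nN/\lambda_0)^C$ pairs $(\tau,\lambda)$ whose functions $h$, together with $h=0$, approximate every $h$ within $1/(2N)$. Add intercepts from a grid of mesh $1/(2N)$ in $[-1-H,1+H]$, and clip to $[0,1]$. The resulting set $\mathcal F$ has at most $(nN/\lambda_0)^C$ members and approximates every clipped solution uniformly within $1/N$. The risk is 1-Lipschitz in the uniform norm, so the claim follows from Theorem 4. ∎

Clipping can only lower the risk. Thus a risk bound for KQR at one quantile, with any $\lambda\ge\lambda_0$, carries over to the non-crossing family up to the stated factor and remainder. No assumption is needed at the other quantiles. The comparison also includes fits trained at a level $\tau'\ne\tau$, which Rosset (2009) suggested may predict better.

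## 5. Optimal Rates

In this section responses and models take values in $[0,1]$. A *procedure* receives the models and $N\ge1$ validation pairs, may randomize, and returns non-crossing models. By clipping, we may assume that its output also lies in $[0,1]$. Below, the infimum is over procedures, and the outer supremum is over input spaces, given models and distributions of $(X,Y)$.

**Theorem 6** *For sets $\mathcal F$ of $M\ge2$ candidates, with responses and candidates in $[0,1]$,*
$$\inf\,\sup\ \mathbb E\sup_{0<\tau<1}\Big[R_\tau(g_\tau)-\min_{f\in\mathcal F}R_\tau(f)\Big]_+\ \asymp\ \min\Big\{1,\sqrt{\frac{\log M}N}\Big\}.$$
*The lower bound holds even if only $\tau=\frac12$ is considered.*

**Theorem 7** *Let $m\ge2$ and $\tau_k=k/(m+1)$. Suppose one model $f_k$ is given for each level, with responses and models in $[0,1]$. Then*
$$\inf\,\sup\ \mathbb E\max_k\big[R_{\tau_k}(g_k)-R_{\tau_k}(f_k)\big]_+\ \asymp\ \begin{cases}\dfrac mN\,\log\Big(2+\min\Big\{m,\dfrac N{m^2}\Big\}\Big),& m\le\sqrt N,\\[3mm] \min\Big\{1,\sqrt{\dfrac{\log(2+m^2/N)}N}\Big\},& m>\sqrt N.\end{cases}$$

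In particular, Algorithm 1 has the optimal order for equally spaced levels when $N\ge m^3$. To cover all $m$ and $N$ we need a second procedure.

### 5.1 Upper Bounds

A union bound over all levels loses a logarithm. We avoid it by exploiting the fact that, in any one round, only a few levels are difficult to predict. We use a potential that charges a level only for the rounds in which it is active.

Two ingredients of the proof are known. One is the threshold decomposition of the quantile loss (Ehm et al., 2016). The other is the choice of a forecast at a sign change, as in calibration and defensive forecasting (Foster, 1999; Vovk et al., 2005).

**Proposition 8** *Let $\tau_k=k\Delta$ with $\Delta=1/(m+1)$, and let $M$ models $f_{k,1},\dots,f_{k,M}$ be given at each level. Responses and models lie in $[0,1]$. For every $\epsilon\in[\Delta/2,1]$ there is a procedure with*
$$\mathbb E\max_{k,j}\big[R_{\tau_k}(g_k)-R_{\tau_k}(f_{k,j})\big]_+\le\frac C{N\epsilon}\log\Big(2+\frac{MN\epsilon^3}\Delta\Big)+\epsilon',$$
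*where $\epsilon'=0$ if $M=1$ and $\epsilon=\Delta/2$, and $\epsilon'=2\epsilon$ otherwise.*

**Proof** *Step 1: reduction to binary data.* For $\theta\in[0,1]$, put $y^\theta=\mathbf 1\{y>\theta\}$ and $f^\theta=\mathbf 1\{f>\theta\}$. Suppose a procedure for binary responses and binary models, applied to these thresholded data, returns non-crossing $g_k^\theta$ with values in $[0,1]$. Then $g_k=\int_0^1g_k^\theta\,d\theta$ is non-crossing, and
$$L_\tau(y-f)=\int_0^1L_\tau(y^\theta-f^\theta)\,d\theta,\qquad L_\tau(y-g_k)\le\int_0^1L_\tau(y^\theta-g_k^\theta)\,d\theta .$$
The equality holds because $y^\theta-f^\theta$ does not change sign, and the inequality is Jensen's. So the largest positive regret is at most the integral of the largest positive binary regrets. We may therefore assume that responses and given models take values in $\{0,1\}$.

*Step 2: predictions from a probability forecast.* Write $z=1-y$. For $p\in[0,1]$, define
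$$G_k(p,x)=\begin{cases}f_{k,1}(x),&|\tau_k-p|<\Delta/2,\\ \mathbf 1\{\tau_k>p\},&\text{otherwise.}\end{cases}$$
At most one level falls in the first case, and we call it exceptional. Hence $G_k$ is nondecreasing in $k$.

For $i=(k,j)$, let $d_i=G_k(p,x)-f_{k,j}(x)\in\{0,\pm1\}$. The corresponding loss difference is
$$r_i=d_i(z-\tau_k)=d_i(z-p)-d_i(\tau_k-p).$$
Unless $k$ is exceptional, $d_i(\tau_k-p)=|d_i|\,|\tau_k-p|$.

Give level $k$ the scale $s=0$ if $|\tau_k-p|<2\epsilon$. Give it the scale $s\ge1$ if $2^s\epsilon\le|\tau_k-p|<2^{s+1}\epsilon$. Only scales with $2^s\epsilon\le1$ occur, and sums over $s$ are restricted to these. Define
$$\eta_s=\frac{2^s\epsilon}{12}\le\frac1{12},\qquad a_{i,s}=|d_i|\,\mathbf 1\{k\text{ has scale }s\},\qquad b_{i,s}=a_{i,s}\,d_i\,(z-p).$$
We claim that
$$r_i\le\sum_s\big(b_{i,s}-12\eta_sa_{i,s}\big)+\epsilon' .\tag{9}$$
This is immediate if $d_i=0$ or the scale is positive. Suppose $d_i\ne0$ at scale $0$. If $M=1$ and $\epsilon=\Delta/2$, then $k$ is not exceptional, so $|\tau_k-p|\ge\epsilon=12\eta_0$. In all other cases $r_i\le b_{i,0}+\Delta/2\le b_{i,0}-\epsilon+2\epsilon$. This proves (9).

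At most $2^{s+2}\epsilon/\Delta+1\le72\eta_s/\Delta$ levels have scale $s$. So over any $N$ rounds, with the round index suppressed,
$$\eta_s^2\sum_{t,i}a_{i,s}\ \le\ B_s:=\frac{72MN\eta_s^3}\Delta=8^s\,\frac{MN\epsilon^3}{24\Delta}.\tag{10}$$

*Step 3: choosing the forecast.* Let $\zeta_{i,s}=b_{i,s}-3\eta_sa_{i,s}$, so that $|\zeta_{i,s}|\le\frac54a_{i,s}$. Let $U_{i,s}$ be the sum of $\eta_s\zeta_{i,s}$ over the rounds played so far. Define
$$\psi(u)=e^u-1-u\ge0,\qquad \pi_s=\frac{2^{-s}}{B_s},\qquad \Phi=\sum_{i,s}\pi_s\psi(U_{i,s}).$$
Initially $\Phi=0$. For $|\xi|\le1$ we have $\psi(u+\xi)-\psi(u)\le(e^u-1)\xi+e^u\xi^2$. Since $\zeta_{i,s}^2\le2a_{i,s}$, one round increases $\Phi$ by at most
$$T(p)(z-p)+\sum_{i,s}\pi_s\eta_s^2a_{i,s}\big(3-e^{U_{i,s}}\big),\qquad T(p)=\sum_{i,s}\pi_s\eta_s\big(e^{U_{i,s}}-1\big)a_{i,s}d_i .\tag{11}$$
The function $T$ depends on the past and on the current $x$, but not on $z$.

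Fix a finite grid in $[0,1]$ that contains both endpoints and has mesh at most $2\eta_0$. Choose $p$ as follows.

- If $T(0)\le0$, take $p=0$.
- Otherwise, if $T(1)\ge0$, take $p=1$.
- Otherwise take the first adjacent grid points $p'<p''$ with $T(p')>0\ge T(p'')$. Using a fresh random number, choose between them so that $T(p)$ has mean zero.

In the first two cases $T(p)(z-p)\le0$. In the third, we may replace $z$ by the midpoint of $p'$ and $p''$ without changing the mean of $T(p)(z-p)$. Thus for either value of $z$,
$$\mathbb E_p\big[T(p)(z-p)\big]\le\eta_0\,\mathbb E_p|T(p)|\le\mathbb E_p\sum_{i,s}\pi_s\eta_s^2a_{i,s}\big(e^{U_{i,s}}+1\big).$$
When this is inserted in (11), the exponential terms cancel. By (10), the final potential satisfies
$$\mathbb E\Phi\le4\sum_s\pi_sB_s\le8.$$

*Step 4: from the sample to the risk.* Let $g_k^t(x)$ be the mean of $G_k(p,x)$ when the rule of round $t$ is applied at $x$. The procedure returns $g_k=\frac1N\sum_tg_k^t$, which is non-crossing. For binary responses the loss is affine in a prediction in $[0,1]$. Hence the regret against model $i$ equals $\frac1N\sum_t\mathbb E_{t-1}r_i$. Here $\mathbb E_{t-1}$ also averages over the random number of round $t$.

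Define
$$U'_{i,s}=\sum_t\Big[\eta_s\big(\mathbb E_{t-1}\zeta_{i,s}-\zeta_{i,s}\big)-2\eta_s^2\,\mathbb E_{t-1}a_{i,s}\Big].$$
The first term in each bracket is conditionally centered and bounded by 1 in absolute value. Its conditional variance is at most $2\eta_s^2\mathbb E_{t-1}a_{i,s}$. From $e^\xi\le1+\xi+\xi^2$ we get $\mathbb Ee^{U'_{i,s}}\le1$, and so
$$\mathbb E\psi(U'_{i,s})\le-\mathbb EU'_{i,s}=2\eta_s^2\,\mathbb E\sum_ta_{i,s}.$$
By (10), the sum $\Phi'=\sum_{i,s}\pi_s\psi(U'_{i,s})$ has mean at most 4.

At the end of the $N$ rounds, $U_{i,s}+U'_{i,s}=\eta_s\sum_t\mathbb E_{t-1}(b_{i,s}-5\eta_sa_{i,s})$. Every real $u$ satisfies $u\le\log(2+2\psi(u))$, because $e^u\ge2u$. Combining these facts with (9), we obtain for every $i$
$$\sum_t\mathbb E_{t-1}r_i\le N\epsilon'+\sum_s\frac{\log(2+2\Phi/\pi_s)+\log(2+2\Phi'/\pi_s)}{\eta_s}.$$
The right side is positive and does not depend on $i$. By Jensen's inequality its mean is at most
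$$N\epsilon'+\sum_{s\ge0}\frac{24}{2^s\epsilon}\log\big(2+16^{s+1}B_0\big)\le N\epsilon'+\frac C\epsilon\log(2+B_0).$$
Dividing by $N$ completes the proof. ∎

**Proof of the upper bound in Theorem 6** The claim is trivial if $\log M\ge N$. Otherwise take $\epsilon=\sqrt{\log M/N}$ and $m=\lceil1/\epsilon\rceil$, so that $\epsilon/3\le\Delta\le\epsilon$. Apply Proposition 8 with the set $\mathcal F$ at every level. Its bound is at most
$$\frac{C\log(2+3M\log M)}{N\epsilon}+2\epsilon\le C\epsilon .$$
Assign to each $\tau$ the model of the nearest level. This preserves the order and, by (2), adds at most $\Delta\le\epsilon$ to the regret. ∎

**Proof of the upper bound in Theorem 7** Let $m\le\sqrt N$. Proposition 8 with $M=1$ and $\epsilon=\Delta/2$ gives $C\frac mN\log(2+N/m^2)$. Integrating the tail bound of Theorem 3(b), with $D=1$, gives $C\frac mN\log(2+m)$. Use the better of the two procedures.

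Let $m>\sqrt N$, and put $\Lambda=\log(2+m^2/N)>1$. The claim is trivial if $\Lambda\ge N$. Otherwise $\epsilon=\sqrt{\Lambda/N}$ lies in $[\Delta/2,1]$, and $N\epsilon^3/\Delta\le2\Lambda^{3/2}e^{\Lambda/2}$. The logarithm in Proposition 8 is then at most $C\Lambda$, which gives the bound $C\sqrt{\Lambda/N}$. ∎

### 5.2 Lower Bounds

We use the following standard form of Fano's argument.

**Lemma 9** *Let $P_0,\dots,P_\kappa$ be probability measures, $\kappa\ge1$, with $\mathrm{KL}(P_j\|P_0)\le\frac12\log(8\kappa)$ for all $j$. If $A_0,\dots,A_\kappa$ are disjoint events, then $P_j(A_j)\le\frac78$ for some $j$.*

**Proof** Otherwise some $j\ge1$ has $P_0(A_j)<1/(8\kappa)$ and $P_j(A_j)>\frac78$. The data processing inequality then gives
$$\mathrm{KL}(P_j\|P_0)>\tfrac78\log(8\kappa)-\log2\ge\tfrac12\log(8\kappa),$$
a contradiction. ∎

All our examples have $Y\in\{0,1\}$. If $P(Y=0\mid X=x)=p$, the conditional regret at level $\tau$ of a prediction $g\in[0,1]$ against $f\in[0,1]$ is
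$$(g-f)(p-\tau).\tag{12}$$
The divergence of a Bernoulli$(p)$ law from a Bernoulli$(p')$ law is at most $(p-p')^2/(p'(1-p'))$. Below, $P_j$ denotes the joint law of the validation sample and the procedure's random numbers.

The first example shows that ordering many nearby levels forces a choice among their models.

**Lemma 10** *Let $\kappa\ge1$, $0<\epsilon\le\frac1{20}$ and $N\epsilon^2\le\log(8\kappa)/134$. Let $\nu_0\le\dots\le\nu_\kappa$ be levels within $\epsilon$ of $\frac12$. There are binary models $\phi_0,\dots,\phi_\kappa$ such that every procedure satisfies, under some distribution,*
$$\mathbb E\max_j\big[R_{\nu_j}(g_{\nu_j})-R_{\nu_j}(\phi_j)\big]_+\ge\epsilon/64 .$$

**Proof** Let $X$ be uniform on $\{0,1\}^{\kappa+1}$, and let $\phi_0,\dots,\phi_\kappa$ be its coordinates. Under hypothesis $j$, let $Y=\phi_j(X)$ with conditional probability $\frac12+2\epsilon$. Then
$$\mathrm{KL}(P_j\|P_0)\le\frac{16N\epsilon^2}{\frac14-4\epsilon^2}\le67N\epsilon^2\le\tfrac12\log(8\kappa).$$
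Put $e_j=\mathbb E_X|g_{\nu_j}-\phi_j|$. For $i<j$ we have $g_{\nu_i}\le g_{\nu_j}$, and hence $e_i+e_j\ge\mathbb E_X(\phi_i-\phi_j)_+=\frac14$. So the events $A_j=\{e_j<\frac18\}$ are disjoint.

By (12), the regret at level $\nu_j$ under hypothesis $j$ is at least $\epsilon e_j$. By Lemma 9, for some $j$ this is at least $\epsilon/8$ with probability at least $\frac18$. ∎

**Proof of the lower bound in Theorem 6** Apply Lemma 10 with $\kappa=M-1$, all $\nu_j=\frac12$, and $\epsilon=\frac1{20}\min\{1,\sqrt{\log M/N}\}$. ∎

**Proof of the lower bound in Theorem 7** Put $\rho=m/\sqrt N$ and $\Delta=1/(m+1)$.

*Many levels.* Suppose $\rho>200$. Take $\epsilon=\frac1{20}\min\{1,\sqrt{\log\rho/N}\}$ and $\kappa=\lceil\sqrt\rho\,\rceil$. The number of levels within $\epsilon$ of $\frac12$ is at least $2\epsilon m-1\ge\rho/10-1\ge\kappa+1$. Also $N\epsilon^2\le\log\rho/400\le\log(8\kappa)/134$. Assign the models of Lemma 10 to $\kappa+1$ of these levels, and arbitrary models to the rest. Since $\log\rho\asymp\log(2+m^2/N)$, the lemma gives the required bound.

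*Few levels.* Suppose $\rho\le200$. The interval $[\frac14,\frac34]$ contains at least $\max\{1,\lfloor m/4\rfloor\}$ disjoint pairs of adjacent levels. Take $\kappa$ of them, with indices $(k_j,k_j+1)$ for $j=1,\dots,\kappa$, and put
$$\mu=\min\Big\{\frac1\kappa,\ \frac{\log(8\kappa)}{106\,N\Delta^2}\Big\}.$$
Let $X=j$ with probability $\mu$ for each $j=1,\dots,\kappa$. With the remaining probability let $X=0$, and there let the response and all the models equal zero. At $x=j$, let only the $j$th pair cross:
$$f_k(j)=\begin{cases}0,&k<k_j\ \text{ or }\ k=k_j+1,\\ 1,&k=k_j\ \text{ or }\ k>k_j+1.\end{cases}$$

Write $p_j=P(Y=0\mid X=j)$. Under hypothesis $0$, every $p_j$ has the *low* value $\tau_{k_j}-\Delta/2$. Under hypothesis $j\ge1$, only $p_j$ is changed, to the *high* value $\tau_{k_j+1}+\Delta/2$. The two values differ by $2\Delta$, and the low values lie in $[\frac1{12},\frac34]$. Therefore
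$$\mathrm{KL}(P_j\|P_0)\le53N\mu\Delta^2\le\tfrac12\log(8\kappa).$$

By (12), the models of pair $j$ are optimal at every $x\ne j$ under all the hypotheses. A loss at $x=j$ therefore cannot be recovered elsewhere. Two kinds of error follow.

- If $p_j$ is low and $g_{k_j}(j)<\frac12$, the regret at level $\tau_{k_j}$ is at least $\mu\Delta/4$.
- If $p_j$ is high and $g_{k_j}(j)\ge\frac12$, then non-crossing forces $g_{k_j+1}(j)\ge\frac12$. The regret at level $\tau_{k_j+1}$ is then at least $\mu\Delta/4$.

Let $\mathcal G=\{j:g_{k_j}(j)<\frac12\}$, and define the disjoint events $A_0=\{\mathcal G=\emptyset\}$ and $A_j=\{\mathcal G=\{j\}\}$. Under hypothesis $j$, one of the two errors occurs at some pair whenever $A_j$ fails. Lemma 9 gives the lower bound $\mu\Delta/32$.

If $m\le\sqrt N$, choose $\kappa=\max\{1,\lfloor\min(m/4,\sqrt N/m)\rfloor\}$. Then $\kappa^2\le N/m^2$, $\log(8\kappa)\le3\kappa$ and $\Delta^{-1}\le\frac32m$, so $\mu$ equals the second term in its definition. The lower bound is at least
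$$c\,\frac mN\log(8\kappa)\ \ge\ c\,\frac mN\log\big(2+\min\{m,N/m^2\}\big).$$
If $1<\rho\le200$, choose $\kappa=1$. The lower bound is at least $c/\sqrt N$, which is the claimed order in this range. ∎

## 6. Extensions

### 6.1 Extreme Quantiles

The levels enter the remainder of Theorem 3 through the ratio $\tau_k(1-\tau_k)/\Delta_k$. For levels such as $0.9,\ 0.99,\ 0.999,\dots$ this ratio stays bounded although the gaps tend to zero. Each such level is therefore protected up to $O(D\log m/N)$.

This ratio cannot be avoided. Take two levels $\tau$ and $\tau+\Delta$, with $\Delta\le\min(\tau,1-\tau-\Delta)$, and repeat the last construction with $\kappa=1$. The divergence is at most $8N\mu\Delta^2/(\tau(1-\tau))$. Lemma 9 therefore applies with $\mu=\min\{1,\tau(1-\tau)/(8N\Delta^2)\}$. For every procedure, under one of the two hypotheses, the larger of the two regrets has mean at least
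$$\frac1{32}\min\Big\{\Delta,\ \frac{\tau(1-\tau)}{8N\Delta}\Big\}.$$

### 6.2 Weighted Support Vector Machines

For binary responses and predictions, $L_\tau$ charges $\tau$ for a false negative and $1-\tau$ for a false positive. Wang et al. (2008) estimate class probabilities by training a support vector machine for each cost on a grid and locating the cost at which the prediction switches. That location is unambiguous only if the classifiers are nested.

Apply any of our procedures to such classifiers. Given its output $g_\tau$, draw one uniform random number $\omega\in(0,1)$ and predict $\mathbf 1\{g_\tau(x)>\omega\}$ for all $\tau$. These randomized classifiers are nested. By (12), their risks equal those of $g_\tau$. Our lower bounds use binary responses and binary models, so Theorems 6 and 7 also give the minimax rates for randomized nested cost-sensitive classification.

## 7. Conclusions and Future Work

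Choosing a separate model for each quantile is compatible with reporting a valid conditional distribution. For fixed levels and bounded crossing depth, the order can be restored at a cost of order $1/N$ at every level, for any distribution. For bounded responses and a finite set of bounded candidates, treating all quantiles without crossing has the same minimax order as treating the median alone.

Several limitations remain. The repaired curves are averages of isotonic combinations, so they generally lie outside both the KQR solution surface and $\mathcal H_K$. Our lower bounds concern arbitrary input models, and smaller costs may be possible for fits from a particular kernel. The construction in Corollary 5 uses a polynomial but large number of candidates, and we have not tested the procedures empirically. It would be useful to compute its weighted averages directly on the exact solution surface. Two further questions are the minimax rate for arbitrary sets of levels, and whether a single procedure can attain both Theorem 4(b) and the exact order of Theorem 6.
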